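# Optimal Confidence Rates for Self-Tuning Stationary Control with Control-Dependent Noise and Unknown State Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a linear Itô system with control-dependent noise and nondegenerate additive noise, in which only the state matrix is unknown. The system is controllable, observable through the cost, and mean-square stabilizable. Its state is measured continuously and its input is unconstrained. We construct a learning controller that needs no initial stabilizing policy and has expected excess cost $O(\log T)$. For every $\epsilon>0$, we find the exact exponent of the probability that its policy at time $T$ misses the optimal one by more than $\epsilon$. This exponent is proved positive when an upper bound on the optimal cost is known. Without any such bound, we give a stopping rule that certifies accuracy $\epsilon$ with confidence $1-\delta$, and we find the leading constant of its expected duration as $\delta\to0$. No consistent controller with optimal long-run cost can improve either constant.**

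***Index Terms*— Adaptive optimal control, control-dependent noise, large deviations, optimal stationary control, stopping rules.**

## I. Introduction

A controller that learns from noisy data can be right only with some probability, and higher confidence takes more time. For the optimal stationary control problem of Wonham [1] and Kleinman [2], a guarantee of this kind was given by Jiang and Jiang [3, Theorem 4]. It states that, for any $\epsilon>0$ and $p<1$, their approximate dynamic programming scheme comes within $\epsilon$ of the optimal policy with probability above $p$, after enough iterations of sufficient length. The scheme starts from a stabilizing policy and injects extra additive noise. The theorem neither bounds the time needed nor tells the user when to stop.

State-dependent noise was later included in [4]. The closest successor is the work of Pang and Jiang [5], where all system matrices are unknown. They prove almost sure convergence to a neighborhood of the optimum, given a stabilizing policy, exploration noise, and a finite stationary fourth moment. Liu and Wang [6] obtain asymptotic normality of least-squares estimates under stronger moment conditions, and [7] addresses the search for an initial stabilizer.

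More is known for purely additive noise. In continuous time, optimal long-run cost is achieved in [8], and [9] bounds the probability of failed stabilization exponentially. In discrete time there are logarithmic regret bounds when the input matrix and a stabilizer are known [10], [11], limit laws [12], and order-optimal sample sizes for identification [13]. To our knowledge, the exact relation between time and confidence for a self-tuning linear-quadratic controller has not been determined, even for additive noise.

This paper determines that relation for the model of [3]. A single controller, with no initial stabilizer, no extra additive noise, and no moment assumption, has the following properties.

1. Its expected excess cost is $O(\log T)$.
2. Its policy at time $T$ has error above $\epsilon$ with probability $\exp\{-(\Lambda+o(1))T\}$.
3. It certifies accuracy $\epsilon$ with confidence $1-\delta$ in expected time $(1/\Gamma+o(1))\log(1/\delta)$.

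The constants $\Lambda$ and $\Gamma$ are defined in (6) and (7). Both are optimal, for every system and every $\epsilon$, among consistent controllers with optimal long-run cost. We prove $\Gamma>0$ always, and $\Lambda>0$ when an upper bound on the optimal cost is known. As in [3], and unlike [5], the input and noise matrices are known and there is no state-dependent noise.

Our controller estimates the state matrix. It accepts an estimate only if the data carry nearly as much Fisher information as the optimal loop of the *estimated* system would have produced. Otherwise it runs a short, strong probing experiment. The main work is to show that this keeps the state bounded in mean square and is needed so rarely that its cost is negligible.

Several ingredients are borrowed. The bound $\Lambda$ is of Bahadur's type [14]; with passive data such bounds are in general unattainable [15]. The bound $\Gamma$ follows Chernoff [16] and, because several answers can be correct, Degenne and Koolen [17]. Probing when information is deficient goes back to Lai and Wei [18]. Checks on the sizes of the state and gain appear in [10]–[12]. The mixture inequality and the determinant-growth argument are standard [19], [20].

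Section II states the problem. Section III gives the algorithm and proves the results. Section IV works out an example in which the update of [3] fails with at least polynomial probability. Section V concludes.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $|z|_W^2=z^TWz$. The operator $\operatorname{vec}$ stacks columns. A *policy* is a gain $K$ in $u=-Kx$. Positive constants $C,c$ may change from line to line. They may depend on the true system and on the set $\Theta$ below, but not on $t,k,N,\epsilon$, or $\delta$.

## II. Problem Formulation and Preliminaries

Consider

$$dx=(Ax+Bu)\,dt+Fu\,dv+D\,dw,\qquad x(0)=0, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $v\in\mathbb R$, $w\in\mathbb R^n$ are independent standard Brownian motions. The matrices $B,F,D$ are known, $D$ is nonsingular, and $A$ is unknown. The running cost is $x^TQx+u^TRu$, with known $Q\ge0$ and $R>0$.

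*Definition 1:* A policy $K$ is *stabilizing* for $A$ if the operator

$$\mathcal L_{A,K}(W)=(A-BK)^TW+W(A-BK)+K^TF^TWFK$$

is Hurwitz. The matrix $A$ is *admissible* if $(A,B)$ is controllable, $(A,Q^{1/2})$ is observable, and a stabilizing policy exists.

We recall the following facts [2], [21]. For admissible $A$, the equation

$$A^TP+PA+Q-PB(R+F^TPF)^{-1}B^TP=0 \tag{2}$$

has a unique solution $P>0$. The optimal policy and stationary cost are

$$K^*(A)=(R+F^TPF)^{-1}B^TP,\qquad J^*(A)=\operatorname{tr}(PDD^T), \tag{3}$$

and $K^*(A)$ is stabilizing. Two optimal trajectories driven by the same noise therefore approach each other exponentially in mean square. The optimal loop has a unique invariant law $\mu_A$, whose second moment matrix is finite and positive definite.

Admissibility is an open condition. The derivative of (2) in $P$ is the invertible operator $\mathcal L_{A,K^*(A)}$, so $K^*(\cdot)$ is smooth. We write $K^*$ for its value at the true $A$.

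*Assumption 1:* The matrix $A$ lies in a given open set $\Theta$ of admissible matrices.

One may take $\Theta$ to be the set of all admissible matrices.

A *learner* is a nonanticipative, possibly randomized rule that produces $u(t)$ and a reported policy $\hat K(t)$ from the observed state. For each $A\in\Theta$, its closed loop must have a solution, unique in law up to every stopping time, with $\mathbb E_A\int_0^T|u|^2dt<\infty$ for all $T$. By Itô's formula and (2), its excess cost satisfies

$$\begin{aligned}\mathcal R_A(T)&:=\mathbb E_A\int_0^T(x^TQx+u^TRu)\,dt-TJ^*(A)\\&=\mathbb E_A\int_0^T|u+K^*x|^2_{R+F^TPF}\,dt-\mathbb E_A|x(T)|_P^2 .\end{aligned} \tag{4}$$

*Definition 2:* A learner is *self-tuning* if, for every $A\in\Theta$, $\limsup_{T\to\infty}\mathcal R_A(T)/T\le0$ and $\hat K(T)\to K^*(A)$ in probability.

*Definition 3:* An *$(\epsilon,\delta)$-certificate* is a stopping time $\tau$ of the observations, together with a policy $\bar K$ determined at time $\tau$, such that

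$$\mathbb P_A\big[\tau<\infty,\ \|\bar K-K^*(A)\|>\epsilon\big]\le\delta\quad\text{for all }A\in\Theta .$$

Put $\Sigma(u)=DD^T+Fuu^TF^T$ and $\Phi(x,u)=xx^T\otimes\Sigma(u)^{-1}$. The information rate of the optimal loop and the associated divergence are

$$\mathcal I(A)=\int\Phi(x,-K^*(A)x)\,\mu_A(dx)>0,\qquad d(A,A')=\tfrac12|\operatorname{vec}(A-A')|^2_{\mathcal I(A)} . \tag{5}$$

Our two constants, which may be infinite, are

$$\Lambda(A,\epsilon)=\inf\{d(A',A):A'\in\Theta,\ \|K^*(A')-K^*(A)\|>\epsilon\}, \tag{6}$$

$$\Gamma(A,\epsilon)=\sup\{r\ge0:\mathcal K_r\text{ lies in some closed ball of radius }\epsilon\}, \tag{7}$$

where $\mathcal K_r=\{K^*(A'):A'\in\Theta,\ d(A,A')\le r\}$. Note that $\Lambda$ uses the information of the alternative system, whereas $\Gamma$ uses that of the true one.

## III. Learning Optimal Stationary Control with Optimal Confidence

We first describe the probing experiment.

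*Probe of order $N$.* Divide one unit of time into $N$ rounds, each made of $n+1$ slots of length $h=1/(N(n+1))$. In the first slot of each round apply $u=N^{n+3}\xi$, where $\xi$ is drawn afresh and uniformly from the $2m$ signed coordinate vectors. In the other slots apply $u=0$. Let $z_i$ and $z_i^+$ be the states at the start and end of the $i$th zero-input slot. Return

$$\hat A=h^{-1}\Big(\sum_i(z_i^+-z_i)z_i^T\Big)\Big(\sum_iz_iz_i^T\Big)^{-1},$$

or zero if the inverse does not exist.

For $k\ge1$, set

$$t_k=k^2,\qquad \kappa_k=\log(k+2),\qquad b_k=\exp(k^{1/4}),\qquad \rho_k=k^{3n+9}.$$

With $\chi(t)=\mathbf 1\{|x(t)|\le t\}$, define

$$H_k=\int_0^{t_k}\chi\,\Phi(x,u)\,dt,\qquad Y_k=\int_0^{t_k}\chi\,\big(x\otimes\Sigma(u)^{-1}\big)(dx-Bu\,dt).$$

When $H_k>0$, let $\operatorname{vec}\tilde A_k=H_k^{-1}Y_k$.

---

**Algorithm** Certainty equivalence with an information test

Start with $u=0$ and $\hat K=K_0=0$. At each time $t_k$, do the following.

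1. Test the conditions
   - T1) $H_k\ge(t_k/\kappa_k)I$, $\ \tilde A_k\in\Theta$, and $\|K^*(\tilde A_k)\|\le\kappa_k$;
   - T2) $H_k\ge(1-1/\kappa_k)\,t_k\,\mathcal I(\tilde A_k)$;
   - T3) $|x(t_k)|\le b_k$.
2. If all hold, set $\hat A_k=\tilde A_k$ and $s_k=t_k$. Otherwise run a probe of order $k^3$, call its output $\hat A_k$, and set $s_k=t_k+1$.
3. Set $K_k=K^*(\hat A_k)$ if $\hat A_k\in\Theta$ and $\|K^*(\hat A_k)\|\le\kappa_k$. Otherwise set $K_k=0$.
4. At time $s_k$, update $\hat K$ to $K_k$. Apply $u=-K_kx$ on $[s_k,t_{k+1})$.

---

The algorithm does not depend on $\epsilon$ or $\delta$. These enter only the following rule.

*Stopping rule.* Let $\lambda=1+\epsilon^{-2}$, $\ \Xi_k=\log\det(I+H_k/\lambda)$, and

$$\mathcal C_k=\big\{A'\in\Theta:\ |Y_k-H_k\operatorname{vec}A'|^2_{(H_k+\lambda I)^{-1}}<2\log(1/\delta)+\Xi_k\big\}. \tag{8}$$

Let $\tau_{\epsilon,\delta}$ be the first $t_k$ at which $K^*(\mathcal C_k)$ lies in a closed ball of radius $\epsilon$. Let $\bar K$ be the center of the smallest ball containing $K^*(\mathcal C_k)$, or zero if $\mathcal C_k$ is empty.

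The analysis begins with two lemmas on nearly optimal loops. We omit the subscript $A$ when no confusion can arise.

*Lemma 1:* There are $q\in(2,3]$ and $\gamma>0$ such that, for all $(A',K)$ near $(A,K^*)$, the loop with state matrix $A'$, policy $K$, and initial state $x_0$ satisfies

$$\mathbb E|x(t)|^r\le C(1+e^{-\gamma t}|x_0|^r),\qquad r\in\{2,q\}.$$

In particular, the $q$th moment of $\mu_{A'}$ is bounded for $A'$ near $A$.

*Proof:* Let $W>0$ solve $\mathcal L_{A,K^*}(W)=-2I$, so that $\mathcal L_{A',K}(W)\le-I$ nearby. For some $\gamma>0$, the process $V=1+x^TWx$ has drift at most $C-2\gamma V$ and quadratic variation rate at most $CV^2$. The drift of $V^{r/2}$ is thus at most

$$\tfrac r2V^{r/2-1}(C-2\gamma V)+C(r-2)V^{r/2}.$$

For $r-2\ge0$ small enough, this is at most $C-\gamma V^{r/2}$. Taking expectations gives the claim. ∎

Fix this $q$ and put $\alpha=(q-2)/8$.

*Lemma 2:* Let $x$ solve (1) with an additional adapted drift $f$ and any initial state. Suppose that

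$$\sigma:=\frac1\ell\Big(1+\mathbb E|x(0)|^2+\mathbb E\int_0^\ell\big(|u+K^*x|^2+|f|^2\big)dt\Big)\le1 .$$

Then, for every $a\in[1,\infty]$,

$$\mathbb E\Big\|\frac1\ell\int_0^\ell\Phi(x,u)\mathbf 1\{|x|\le a\}\,dt-\mathcal I(A)\Big\|\le C(\sigma+a^{-2})^\alpha . \tag{9}$$

Moreover, for $A'$ near $A$,

$$\|\mathcal I(A')-\mathcal I(A)\|\le C\|A'-A\|^{2\alpha}. \tag{10}$$

*Proof:* Write $\langle Z\rangle=\ell^{-1}\mathbb E\int_0^\ell Z\,dt$. Let $y$ be a stationary optimal trajectory driven by the same noise. With $e=x-y$ and $\nu=u+K^*x$,

$$de=\big((A-BK^*)e+B\nu+f\big)dt+F(\nu-K^*e)\,dv .$$

Itô's formula for $e^TWe$ and Young's inequality give $\langle|e|^2\rangle\le C\sigma$. Hence $\langle|x|^2\rangle\le C$ and $\langle|u+K^*y|^2\rangle\le C\sigma$.

Let $\zeta=\min(1,|u+K^*y|+\mathbf 1\{|x|>a\})$, so that $\langle\zeta^2\rangle\le C(\sigma+a^{-2})$. The map $u\mapsto\Sigma(u)^{-1}$ is bounded. It is also Lipschitz, because $\Sigma(u)^{-1}Fu$ is bounded. Therefore

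$$\|\Phi(x,u)\mathbf 1\{|x|\le a\}-\Phi(y,-K^*y)\|\le C|e|(|e|+|y|)+C|y|^2\zeta .$$

By Hölder's inequality and Lemma 1, the average of the right side is at most $C\sigma^{1/2}+C(\sigma+a^{-2})^{1-2/q}$.

Next let $\phi(y)$ be an entry of $\Phi(y,-K^*y)$, and let $\phi_b$ be its composition with the projection onto the ball of radius $b\ge1$. Then $\mathbb E|\phi(y)-\phi_b(y)|\le Cb^{2-q}$. The supremum and the Lipschitz constant of $\phi_b$ are at most $Cb^2$. Exponential contraction of the optimal loop gives

$$|\operatorname{Cov}(\phi_b(y(0)),\phi_b(y(t)))|\le Cb^4e^{-ct},$$

so the time average of $\phi_b(y)$ has variance at most $Cb^4/\ell$. Taking $b=\ell^{1/8}$, the time average of $\phi(y)$ differs from its mean by at most $C\ell^{-\alpha}\le C\sigma^\alpha$ in $L^1$. This proves (9).

For (10), apply (9) to the stationary optimal trajectory of $A'$, with $f=(A'-A)x$ and $a=\infty$. The time average has mean $\mathcal I(A')$, and $\sigma\le C/\ell+C\|A'-A\|^2$. Let $\ell\to\infty$. ∎

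The next lemma shows that the probe works even though its large inputs create large noise.

*Lemma 3:* A probe of order $N$ started at $x_0$ satisfies

$$\mathbb P\big[\|\hat A-A\|>C/N\big]\le C(1+|x_0|^2)e^{-cN}.$$

*Proof:* We may assume that $N$ is large. Let $B_h=\int_0^he^{As}B\,ds$. As $h\to0$, we have $h^{-j-1}(e^{Ah}-I)^jB_h\to A^jB$. Controllability and the binomial formula thus give

$$\max_{0\le j<n}|\psi^Te^{Ajh}B_h|\ge ch^n\quad\text{for all unit vectors }\psi. \tag{11}$$

Let $G_r$ be $I$ plus the sum of $z_iz_i^T$ over the first $r$ rounds. At the start of round $r$, choose measurably a unit eigenvector $\psi$ for $\lambda_{\min}(G_{r-1})$. Call the round *successful* if one of its $z_i$ satisfies $(\psi^Tz_i)^2\ge N^4+1$.

Given the past and $\xi$, the $n$ variables $\psi^Tz_i$ of this round are Gaussian. Their means have the form

$$a_j+N^{n+3}\psi^Te^{Ajh}B_h\xi,\qquad 0\le j<n,$$

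where $a_j$ does not depend on $\xi$. By (11), at least one of the $2m$ values of $\xi$ makes one of these means at least $cN^3$ in modulus. A Gaussian variable is at least as large as its mean in modulus with probability at least $1/2$. Each round thus succeeds with conditional probability at least $1/(4m)$. By the Azuma–Hoeffding inequality, there are at least $N/(8m)$ successes, except with probability $e^{-cN}$.

If $\lambda_{\min}(G_N)<N^4+1$, every success at least doubles the determinant, since $\det(G+zz^T)=(1+z^TG^{-1}z)\det G$. Having $N/(8m)$ successes then forces $\operatorname{tr}G_N\ge2^{N/(8mn)}$. But $\mathbb E\operatorname{tr}G_N\le CN(|x_0|^2+N^{2n+6})$. Markov's inequality yields

$$\mathbb P\Big[\lambda_{\min}\Big(\sum_iz_iz_i^T\Big)<N^4\Big]\le C(1+|x_0|^2)e^{-cN}.$$

On zero-input slots the multiplicative noise vanishes. Thus $z_i^+=e^{Ah}z_i+\omega_i$, where the $nN$ vectors $\omega_i$ are independent centered Gaussians with covariance at most $ChI$. A chi-square tail bound gives $\sum_i|\omega_i|^2\le C$, except with probability $e^{-N}$. Outside the exceptional events,

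$$\|\hat A-A\|\le\|h^{-1}(e^{Ah}-I)-A\|+h^{-1}N^{-2}\Big(\sum_i|\omega_i|^2\Big)^{1/2}\le C/N .\qquad∎$$

Put $M_k=Y_k-H_k\operatorname{vec}A$. This is the value at $t_k$ of a continuous martingale whose quadratic variation at $t_k$ is $H_k$. For any $\lambda,r>0$, the mixture inequality [19], [20] states that

$$\mathbb P\Big[\exists k:\ |M_k|^2_{(H_k+\lambda I)^{-1}}\ge2r+\log\det(I+H_k/\lambda)\Big]\le e^{-r}. \tag{12}$$

It follows by averaging the supermartingales $\exp(\theta^TM_k-\frac12\theta^TH_k\theta)$ over $\theta\sim\mathcal N(0,\lambda^{-1}I)$ and applying the maximal inequality.

Let $\Pi_k$ be the event that a probe is run at $t_k$.

*Lemma 4:* Under the algorithm, for all $k\ge1$ and $z>0$,

$$\mathbb P\Big[H_k\ge\frac{t_k}{\kappa_k}I,\ |\operatorname{vec}(\tilde A_k-A)|^2_{H_k}\ge z\Big]\le\exp\Big(C\kappa_k-\frac z{2(1+\kappa_k/t_k)}\Big), \tag{13}$$

$$\sup_{t\le t_{k+1}}\mathbb E|x(t)|^6\le\exp(C\kappa_k^2k^2), \tag{14}$$

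$$\mathbb P\big[\Pi_k,\ \|\hat A_k-A\|>Ck^{-3}\big]\le Ce^{-ck^3}. \tag{15}$$

*Proof:* The cutoff $\chi$ ensures $\|H_k\|\le Ct_k^3$, so $\log\det(I+H_k)\le C\kappa_k$. If $H_k\ge(t_k/\kappa_k)I$, then

$$|\operatorname{vec}(\tilde A_k-A)|^2_{H_k}=|M_k|^2_{H_k^{-1}}\le(1+\kappa_k/t_k)\,|M_k|^2_{(H_k+I)^{-1}} .$$

Thus (13) follows from (12) with $\lambda=1$.

Before time $t_{k+1}$ we always have $|u|\le\kappa_k|x|+\rho_k$. Itô's formula and Gronwall's inequality give (14). Finally, Lemma 3 and (14) bound the left side of (15) by $C\exp(C\kappa_k^2k^2-ck^3)$. ∎

We now show that the loop is stable and that probes are rare. Let $\beta=\alpha/12$. For $k\ge2$, let $\mathcal O_k$ be the event on which

$$H_k\ge(1-k^{-\beta})\,t_k\,\mathcal I(A),\qquad\|\tilde A_k-A\|\le k^{-1/2},\qquad|x(t_k)|\le b_k . \tag{16}$$

*Lemma 5:* Under the algorithm:

1. $\mathbb P[\mathcal O_k^c]\le C\exp(-k^\beta)$;
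2. for all large $k$, no probe is run at $t_k$ on $\mathcal O_k$;
3. $\sup_{t\ge0}\mathbb E|x(t)|^q<\infty$.

*Proof:* By (14), it suffices to consider large $k$.

*Step 1: Moments at the update times.* Let $\mathcal G_k=\{\|\hat A_k-A\|\le k^{-1/4}\}$, and let $t\in[t_k,t_{k+1}]$.

The event $\mathcal G_k^c\cap\Pi_k^c$ is determined at time $t_k$. By (13), its probability is at most $\exp(C\kappa_k-ck^{3/2}/\kappa_k)$. On this event $|x(t_k)|\le b_k$ and $\|K_k\|\le\kappa_k$, so the conditional $q$th moment of $x(t)$ is at most $b_k^q\exp(C\kappa_k^2k)$. On $\mathcal G_k^c\cap\Pi_k$, use (14), (15), and the Cauchy–Schwarz inequality. Together these give

$$\mathbb E\big[(1+|x(t)|^q)\mathbf 1_{\mathcal G_k^c}\big]\le Ce^{-k}. \tag{17}$$

During a probe, the conditional $q$th moment of the state is at most $C(|x(t_k)|^q+\rho_k^q)$. On $\mathcal G_k$, which is determined at time $s_k$, we have $K_k=K^*(\hat A_k)$ and $\|K_k-K^*\|\le Ck^{-1/4}$. Lemma 1 then applies from time $s_k$ on. With $m_k=\mathbb E|x(t_k)|^q$, we obtain

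$$\mathbb E|x(t)|^q\le C+Ce^{-\gamma(t-t_k)}\big(m_k+\rho_k^q\,\mathbb P[\Pi_k]\big). \tag{18}$$

Since $t_{k+1}-t_k=2k+1$, this implies $m_{k+1}\le C+m_k/2$ for large $k$. Hence $\sup_km_k<\infty$ and $\mathbb E|x(s_k)|^q\le C\rho_k^q$.

*Step 2: Growth of information.* Say that the epoch $[t_j,t_{j+1})$ *starts well* if $\mathcal G_j$ holds and $|x(s_j)|\le b_j$. By Step 1, this fails with probability at most $C/b_j$. Thus all epochs with $\sqrt k\le j<k$ start well, except with probability $Ck\exp(-k^{1/8})$.

Condition on the past at time $s_j$ in an epoch that starts well. Since $e^{-\gamma\sqrt j}b_j^2$ is bounded, Lemma 1 bounds the conditional second moment of $x$ by $C$ on the window $[t_j+1+\sqrt j,\ t_{j+1}]$. Lemma 2 applies on this window with $\sigma\le Cj^{-1/2}$ and $a=j$, and the right side of (9) is at most $Cj^{-6\beta}$. Also $\Phi\ge0$, and $\chi\ge\mathbf 1\{|x|\le j\}$ on the window. By Markov's inequality,

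$$H_{j+1}-H_j\ge(1-Cj^{-3\beta})(2j+1)\,\mathcal I(A) \tag{19}$$

with conditional probability at least $1-Cj^{-3\beta}$.

Apply the Azuma–Hoeffding inequality to the indicators that epoch $j$ starts well but violates (19). Except with probability $\exp(-2\sqrt k)$, there are at most $Ck^{1-3\beta}+k^{3/4}$ such $j<k$. Summing (19) over the remaining $j\in[\sqrt k,k)$ gives

$$H_k\ge(1-Ck^{-3\beta/2})\,t_k\,\mathcal I(A).$$

For large $k$, this implies the first condition in (16).

*Step 3: The test is passed.* The first condition in (16) implies $H_k\ge(t_k/\kappa_k)I$. By (13) with $z=k/\kappa_k$, the probability that the first condition holds and the second fails is at most $\exp(C\kappa_k-ck/\kappa_k)$. By Step 1, the third fails with probability at most $Cb_k^{-q}$. This proves 1).

On $\mathcal O_k$, conditions T1) and T3) hold for large $k$. By (10), $\mathcal I(\tilde A_k)\le(1+Ck^{-\alpha})\mathcal I(A)$. Since $(1-1/\kappa_k)(1+Ck^{-\alpha})\le1-k^{-\beta}$ for large $k$, T2) holds too. This proves 2). Now $\rho_k^q\,\mathbb P[\Pi_k]$ is bounded, and (18) gives 3). ∎

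The next lemma limits what any competing learner can extract from its data.

*Lemma 6:* For any self-tuning learner, any $A,A'\in\Theta$, and any $r>d(A,A')$,

$$\mathbb P_A[E]\le e^{rT}\,\mathbb P_{A'}[E]+o(1)\qquad(T\to\infty), \tag{20}$$

uniformly over events $E$ determined by the observations and the learner's randomization up to time $T$.

*Proof:* Choose $L$ such that $A_0=A-LQ^{1/2}$ is Hurwitz, and write the drift of (1) as $A_0x+LQ^{1/2}x+Bu$. A quadratic Lyapunov function for $A_0$ gives

$$\mathbb E_A\int_0^T|x|^2dt\le CT+C\,\mathbb E_A\int_0^T(x^TQx+u^TRu)\,dt=O(T).$$

Hence there is $T'\in[T,2T]$ with $\mathbb E_A|x(T')|^2=O(1)$. Applying (4) at $T'$ shows that

$$\mathbb E_A\int_0^T|u+K^*x|^2dt=o(T). \tag{21}$$

Let $\Delta=A-A'$. Apply Girsanov's theorem up to the exit times of $x$ from large balls. Since $x$ does not explode under either law, the two laws of the observations on $[0,T]$ are equivalent, and under $\mathbb P_A$,

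$$\log\frac{d\mathbb P_A}{d\mathbb P_{A'}}=\int_0^T(\Delta x)^T\Sigma(u)^{-1}(Fu\,dv+D\,dw)+\frac12\int_0^T|\Delta x|^2_{\Sigma(u)^{-1}}dt .$$

The first term has variance $O(T)$. By (21) and Lemma 2, the second term divided by $T$ tends to $d(A,A')$ in probability. Split $E$ according to whether the log-likelihood ratio exceeds $rT$. ∎

*Lemma 7:* For all $\epsilon>0$, $\Gamma(A,\epsilon)\ge c/(1+\epsilon^{-2})$. If $J^*$ is bounded on $\Theta$, a bound of the same form holds for $\Lambda(A,\epsilon)$.

*Proof:* Since $K^*(\cdot)$ is Lipschitz near $A$, the inequality $\|K^*(A')-K^*\|>\epsilon$ implies $\|A'-A\|\ge c\min(1,\epsilon)$. Together with $\mathcal I(A)>0$, this gives the first claim.

For the second claim, it suffices to show that, with $\Delta=A'-A$ and $\omega=1+\|A\|+\|\Delta\|$,

$$d(A',A)\ge c\|\Delta\|^2/\omega\quad\text{for all }A'\in\Theta. \tag{22}$$

Let $(y,u)$ be the stationary optimal state and input for $A'$. By (3) and the bound on $J^*$, both $\|K^*(A')\|$ and $\mathbb E|u|^2$ are bounded on $\Theta$. The Cauchy–Schwarz inequality gives

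$$(\mathbb E|\Delta y|)^2\le2d(A',A)\,\mathbb E\|\Sigma(u)\|\le C\,d(A',A).$$

Write $y=y^0+y^1$, where $y^1$ solves the closed-loop equation from the zero state. Replacing $w$ by $-w$ preserves $y^0$ and changes the sign of $y^1$. Thus $\mathbb E|\Delta y(h)|\ge\mathbb E|\Delta y^1(h)|$.

For $s\le h\le1/\omega$, Gronwall's inequality gives $\mathbb E|y^1(s)|^2\le Cs$. Consequently $\mathbb E|y^1(h)-Dw(h)|^2\le C\omega h^2$, and

$$\mathbb E|\Delta y^1(h)|\ge\|\Delta\|\sqrt h\,\big(c-C\sqrt{\omega h}\big).$$

Taking $h$ to be a small constant multiple of $1/\omega$ proves (22). ∎

If $J^*(A)<\bar J$ is known, the hypothesis of the second claim is met by taking $\Theta=\{A'\text{ admissible}:J^*(A')<\bar J\}$.

We can now prove the lower bounds, and then show that the algorithm attains them.

*Theorem 1:* Under Assumption 1, consider any self-tuning learner, any $A\in\Theta$, and any $\epsilon>0$. Then

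$$\liminf_{T\to\infty}\frac1T\log\mathbb P_A\big[\|\hat K(T)-K^*\|>\epsilon\big]\ge-\Lambda(A,\epsilon). \tag{23}$$

Moreover, any family of $(\epsilon,\delta)$-certificates $(\tau_\delta,\bar K_\delta)$ for this learner satisfies

$$\liminf_{\delta\to0}\frac{\mathbb E_A\tau_\delta}{\log(1/\delta)}\ge\frac1{\Gamma(A,\epsilon)}. \tag{24}$$

*Proof:* Let $E_T$ be the event in (23), and take $A'\in\Theta$ with $\|K^*(A')-K^*\|>\epsilon$. Consistency at $A'$ gives $\mathbb P_{A'}[E_T]\to1$. Lemma 6, with $A$ and $A'$ exchanged, yields $\mathbb P_A[E_T]\ge(1-o(1))e^{-rT}$ for every $r>d(A',A)$. This proves (23).

For (24), we may assume $\Gamma<\infty$. Take $r>r'>\Gamma$. By (7), the closed balls of radius $\epsilon$ centered at the points of $\mathcal K_{r'}$ have empty intersection. By compactness, finitely many already have empty intersection. Let their centers be $K^*(A_1),\dots,K^*(A_l)$, where $d(A,A_i)\le r'$.

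Fix $\eta\in(0,1)$ and put $T=(1-\eta)\log(1/\delta)/r$. The event $\{\tau_\delta\le T\}$ is covered by the events

$$E_i=\{\tau_\delta\le T,\ \|\bar K_\delta-K^*(A_i)\|>\epsilon\},$$

and $\mathbb P_{A_i}[E_i]\le\delta$. By Lemma 6, $\mathbb P_A[\tau_\delta\le T]\le l\delta^\eta+o(1)\to0$. Let $\eta\downarrow0$ and $r\downarrow\Gamma$. ∎

*Theorem 2 (Main result):* Under Assumption 1, the algorithm has the following properties for every $A\in\Theta$.

1. Almost surely, only finitely many probes are run and $\hat K(T)\to K^*$. Also, $\sup_t\mathbb E_A|x(t)|^2<\infty$ and $\mathcal R_A(T)\le C\log T$ for $T\ge2$. In particular, the algorithm is self-tuning.

2. For every $\epsilon>0$,
$$\lim_{T\to\infty}\frac1T\log\mathbb P_A\big[\|\hat K(T)-K^*\|>\epsilon\big]=-\Lambda(A,\epsilon). \tag{25}$$
The exponent $\Lambda(A,\epsilon)$ is positive if $J^*$ is bounded on $\Theta$.

3. The pair $(\tau_{\epsilon,\delta},\bar K)$ is an $(\epsilon,\delta)$-certificate. For every $\eta>0$ there is $C_\eta$, depending also on the system and $\Theta$, such that for all $\epsilon>0$ and $\delta\in(0,1)$,
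$$\mathbb E_A\tau_{\epsilon,\delta}\le(1+\eta)\frac{\log(1/\delta)}{\Gamma(A,\epsilon)}+C_\eta(1+\epsilon^{-2}). \tag{26}$$
Hence $\mathbb E_A\tau_{\epsilon,\delta}/\log(1/\delta)\to1/\Gamma(A,\epsilon)<\infty$ as $\delta\to0$.

*Proof:* 1) The almost sure claims follow from Lemma 5 and the Borel–Cantelli lemma. Lemma 5 also gives the moment bound, and hence

$$\mathbb E|M_k|^2=\mathbb E\operatorname{tr}H_k\le Ct_k. \tag{27}$$

Let $U_k=\int_{t_k}^{t_{k+1}}|u+K^*x|^2dt$. Since $|u|\le\kappa_k|x|+\rho_k$, Hölder's inequality and Lemma 5 give

$$\mathbb E[U_k\mathbf 1_{\mathcal O_k^c}]\le Ck\rho_k^2\,\mathbb P[\mathcal O_k^c]^{1-2/q},$$

which is summable in $k$.

The event $\mathcal O_k$ is determined at time $t_k$. On it, for large $k$, there is no probe and $\|K_k-K^*\|^2\le C\min(1/k,\ |M_k|^2/t_k^2)$. By Lemma 1 and (27),

$$\mathbb E[U_k\mathbf 1_{\mathcal O_k}]\le C\,\mathbb E\big[\mathbf 1_{\mathcal O_k}\|K_k-K^*\|^2(|x(t_k)|^2+k)\big]\le\frac Ck+\frac{Ck}{t_k}\le\frac Ck .$$

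Summing over $k\le\sqrt T$ and using (4) gives $\mathcal R_A(T)\le C\log T$.

2) Suppose that no probe is run at $t_k$ and $\|K_k-K^*\|>\epsilon$. By T1), $K_k=K^*(\tilde A_k)$, so $d(\tilde A_k,A)\ge\Lambda$. By T2),

$$|\operatorname{vec}(\tilde A_k-A)|^2_{H_k}\ge2(1-1/\kappa_k)\,t_k\Lambda .$$

We bound this case by (13), and the case of a probe by (15). For large $k$,

$$\mathbb P\big[\|K_k-K^*\|>\epsilon\big]\le\exp\Big(C\kappa_k-\frac{1-1/\kappa_k}{1+\kappa_k/t_k}\,t_k\Lambda\Big)+Ce^{-ck^3},$$

where the first term is absent if $\Lambda=\infty$. For $T\in[t_k,t_{k+1})$ we have $\hat K(T)\in\{K_{k-1},K_k\}$, and $t_{k-1}/T\to1$. This proves the upper bound in (25). The lower bound follows from 1) and Theorem 1. Positivity follows from Lemma 7.

3) By (12), with probability at least $1-\delta$ we have $A\in\mathcal C_k$ for all $k$. The rule is therefore a certificate.

To bound its duration, let $\eta\le1/8$. By Lemma 7, we may take any $r$ with $c/\lambda\le r<\Gamma$. Set

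$$t_*=\max\Big\{\frac{\log(1/\delta)}{(1-4\eta)^2r},\ C_\eta\lambda\Big\},$$

where $C_\eta$ is so large that $t_k\ge t_*$ implies $k^{-\beta}\le\eta$ and $\lambda I\le\eta t_k\mathcal I(A)$. For such $k$, write $S=(H_k+\lambda I)^{-1}$ and suppose that

$$\mathcal O_k\text{ holds},\qquad\Xi_k\le\eta^2rt_k,\qquad|M_k|_S^2\le2\eta^2rt_k . \tag{28}$$

Take $A'\in\mathcal C_k$ and put $z=\operatorname{vec}(A'-A)$. Since $Y_k-H_k\operatorname{vec}A'=M_k-H_kz$, definition (8) gives

$$|H_kz|_S\le|M_k|_S+\sqrt{2\log(1/\delta)}+\sqrt{\Xi_k}\le(1-2\eta)\sqrt{2rt_k}.$$

On the other hand,

$$H_kSH_k\ge H_k-\lambda I\ge(1-2\eta)\,t_k\,\mathcal I(A).$$

It follows that $d(A,A')\le r$. Thus $K^*(\mathcal C_k)\subset\mathcal K_r$, and so $\tau_{\epsilon,\delta}\le t_k$.

It remains to bound the probability that (28) fails. The arithmetic–geometric mean inequality and (27) give $\mathbb E\exp(\Xi_k/n^2)\le1+Ct_k/\lambda$. By Lemma 5, Markov's inequality, and (12),

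$$\mathbb P[\tau_{\epsilon,\delta}>t_k]\le Ce^{-k^\beta}+(1+Ct_k/\lambda)\,e^{-\eta^2rt_k/n^2}+e^{-\eta^2rt_k/2}.$$

Since $r\ge c/\lambda$, the last two terms are at most $C_\eta\exp(-c_\eta k^2/\lambda)$. Therefore

$$\mathbb E\tau_{\epsilon,\delta}\le(\sqrt{t_*}+1)^2+\sum_{k:\,t_k\ge t_*}(2k+1)\,\mathbb P[\tau_{\epsilon,\delta}>t_k]\le(1+\eta)t_*+C_\eta\lambda .$$

The constants do not depend on $r$. Letting $r\uparrow\Gamma$ and adjusting $\eta$ proves (26). The limit follows from (24). ∎

*Remark 1:* The guarantee of [3, Theorem 4] follows for our algorithm from part 1). Part 3) makes it effective: the user learns from the data when the required accuracy and confidence have been reached. For $\epsilon\le1$ and $\delta\le1/2$, this takes expected time $O(\epsilon^{-2}\log(1/\delta))$.

*Remark 2:* Some restriction on cost is necessary in Theorem 1. By Lemma 3, a probe of high enough order reaches any accuracy and confidence in one unit of time.

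*Remark 3:* Knowledge of $B$ is necessary for (26), because of the closed-loop identifiability obstruction studied in [22]. Suppose that $(A,B)$ ranges over an open set, and consider the alternative $(A+\Delta K^*,B+\Delta)$ with $\Delta\ne0$ small. Its drift differs from the true one by $\Delta(u+K^*x)$, so by (21) the log-likelihood ratio is $o(T)$ in probability. The policy $K^*$ has the same cost matrix $P$ for both systems. By (3), it cannot be optimal for both, since $\Delta^TP\ne0$. The proof of (24) then gives $\mathbb E\tau_\delta/\log(1/\delta)\to\infty$ for every self-tuning learner and all small $\epsilon$.

## IV. An Example

Let $n=m=1$ and $B=F=D=Q=R=1$. The set of all admissible values is $\Theta=(-\infty,1/2)$. By (2) and (3), the optimal gain $g\in(0,1)$ is determined by $2A=g+1-1/g$.

The invariant density is proportional to $(1+g^2x^2)^{-1-(g-A)/g^2}$. Integration by parts gives

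$$\mathcal I(A)=\frac1{2(g^2+g-A)}=\frac1{2g^2+g-1+1/g}.$$

Consequently,

$$\Lambda(A,\epsilon)=\inf_{g\in(0,1),\ |g-K^*|>\epsilon}\ \frac{(g+1-1/g-2A)^2}{8\,(2g^2+g-1+1/g)} .$$

The quotient is continuous on $(0,1]$, vanishes only at $g=K^*$, and diverges as $g\to0$. So here $\Lambda>0$ with no prior bound on the cost.

Now take $A=11/40$, for which $K^*=4/5$. A policy $K$ gives a finite stationary fourth moment only if $2(K-A)>3K^2$, and no $K$ satisfies this. Theorem 2 nevertheless gives an exponentially small error probability.

For comparison, consider one iteration of [3]. For $n=1$ its additive noise level is constant, and we scale it to one. The iteration applies a policy $K$ over a window $[0,T]$ and computes

$$V=(1+K^2)\int_0^Tx^2dt,\qquad\hat P=\frac V{x(0)^2-x(T)^2+T},\qquad K^+=\frac{\hat P}{1+\hat P}.$$

*Proposition 1:* In this example with $A=11/40$, if $K\in[1/2,1]$, $T\ge8$, and $x(0)^2\le T$, then

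$$\mathbb P\big[|K^+-K^*|>1/10\big]\ge cT^{-C}.$$

*Proof:* If $V\ge20T$, then $1/K^+=1+1/\hat P\le1.1$, which excludes $K^+\in[0.7,0.9]$.

Given $v$ and $x(0)$, the process $x$ is Gaussian. Its variance at time $t$ is $\int_0^t\Psi(t,s)^2ds$, where

$$\Psi(t,s)=\exp\big\{-(K-A+K^2/2)(t-s)-K(v(t)-v(s))\big\}.$$

Let $\ell=\log T$. With probability at least $cT^{-C}$, we have $|v|\le1$ on $[0,1]$ and $v\le-20\ell$ on $[\ell,\ell+1]$. On this event, $\Psi(t,s)^2\ge40T$ for $s\in[0,1]$ and $t\in[\ell,\ell+1]$, so the conditional mean of $V$ is at least $40T$.

By Gaussianity and Minkowski's inequality, the conditional second moment of $V$ is at most three times the square of that mean. The Paley–Zygmund inequality then gives $V\ge20T$ with conditional probability at least $1/12$. ∎

Thus, even when started at $K^*$, this update needs a window of length at least $c\,\delta^{-1/C}$ to reach accuracy $1/10$ with confidence $1-\delta$. The algorithm of Section III needs total time of order $\log(1/\delta)$.

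## V. Conclusion

For linear systems with control-dependent noise and an unknown admissible state matrix, we have found the best error exponent and the best first-order certification time available to a self-tuning controller. One algorithm attains both, with logarithmic expected excess cost and no initial stabilizing policy.

We have not settled whether $\Lambda$ can vanish when $J^*$ is unbounded on $\Theta$; identity (25) and the certification results hold in either case. We have also not addressed the computational cost of evaluating $\mathcal I$ and the stopping rule. State-dependent noise, sampled measurements, and bounded inputs would require a different probe.
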